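# Fair Gradient Sparsification for Federated Learning: A Tight Worst-Case Analysis

Claude

*Autonomous unpublished manuscript*

***Abstract*—In federated learning (FL) with top-$k$ gradient sparsification, each of $N$ clients reports the $k$ largest elements of an accumulated $D$-dimensional gradient. The fairness-aware bidirectional method (FAB-top-$k$) of Han, Wang, and Leung accepts only $k$ indices per round, including at least $\lfloor k/N\rfloor$ from every client. Its convergence analysis was left open. We determine its worst-case rate for $\beta$-smooth nonconvex losses with initial gap $\Delta$ and heterogeneity $\zeta$. With exact gradients, arbitrary local data sizes, $4\le N\le k\le D/8$, and small $\epsilon$, it needs $\Theta\big(\frac{ND}{k}\cdot\frac{\zeta\beta\Delta}{\epsilon^3}\big)$ rounds to bring the gradient norm below $\epsilon$. We then ask how much a different server can gain, among deterministic servers that see only the reports and change a weight only after accepting its index. If $N$ divides $k$ or $k\ge N^2$, no server that accepts $k$ indices with the same fairness guarantee gains more than a constant factor. A server that buffers the reports gains a factor $\Theta(N)$ with the same communication per round, and this is optimal. With equal data sizes and $N$ dividing $k$, FAB-top-$k$ still loses a factor $\Theta(N)$ under an $\ell_1$ heterogeneity bound, and under the usual Euclidean bound when $Nk\le D/2$.**

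***Index Terms*—Error feedback, fairness, federated learning, gradient sparsification, lower bounds**

## I. Introduction

Federated learning (FL) trains a model on data that stays with the clients who collected it [1]. The clients repeatedly exchange gradients or weights with a server, and for large models this exchange can dominate the training time. Top-$k$ *gradient sparsification* (GS) reduces the cost. Each client sends the $k$ largest elements of its gradient and accumulates the others for later rounds [2], [3].

Different clients select different elements, so the sum of $N$ reports can have $kN$ nonzero elements. Han, Wang, and Leung [4] proposed *fairness-aware bidirectional top-$k$* GS (FAB-top-$k$) to keep the downlink as sparse as the uplink. The server accepts $k$ of the reported indices, at least $\lfloor k/N\rfloor$ from every client, and the rejected elements stay with the clients. The method performs well in their experiments. They left its convergence analysis for future work.

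Two questions follow: 1) How many rounds does FAB-top-$k$ need? 2) How far can this number be reduced by changing the server, with or without the fairness guarantee?

We study both for smooth nonconvex losses. Let $D$ be the model dimension and $R:=\zeta\beta\Delta/\epsilon^3$, where $\zeta$ measures heterogeneity, $\beta$ is the smoothness constant, $\Delta$ is the initial loss gap, and $\epsilon$ is the target gradient norm. In the following summary, $4\le N\le k\le D/8$, $\epsilon$ is small, and gradients are exact unless stated otherwise. Our contributions are as follows.

1. We show that FAB-top-$k$ needs $\Theta(NDR/k)$ rounds in the worst case over losses and local data sizes. The lower bound holds for every deterministic choice of step sizes. Thus the factor $N$ saved in each downlink message is paid back in the number of rounds.
2. When $N$ divides $k$ or $k\ge N^2$, we prove the same lower bound for *every* server that accepts $k$ indices and gives the fairness guarantee of [4].
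3. We show that the server-side buffer of Sattler et al. [5] needs only $O(DR/k)$ rounds, and that no server does better. Analyses for general compressors give $(D/k)^2$ in place of $D/k$. We also give an unfair rule without a buffer that needs $O((D/k)^2R)$ rounds under Euclidean heterogeneity.
4. For equal data sizes and $N$ dividing $k$, we show that FAB-top-$k$ still loses a factor $N$, under $\ell_1$ heterogeneity in general and under Euclidean heterogeneity if $Nk\le D/2$. With stochastic gradients, it loses a factor $\sqrt N$ in the $\epsilon^{-3}$ term even when all clients have the same loss.

Note that our lower bounds keep the clients' procedure as in [4]. They concern deterministic servers that see only the reports and change a weight only after accepting its index.

## II. Related Work

Accumulating the unsent elements is a form of *error feedback*, whose convergence was studied in [3], [6], [7]. The closest upper bound is due to Stich [8]. For heterogeneous clients and a compressor that removes at least a $1/\tau$ fraction of the squared norm, his nonconvex rate has the form of our Theorem 1. Under Euclidean heterogeneity and equal data sizes, his argument also covers FAB-top-$k$ once one observes that $\tau=D/\lfloor k/N\rfloor$ is valid. This observation discards all but $\lfloor k/N\rfloor$ of each client's $k$ reported elements, so one might expect it to be loose. We prove that it is tight. Stich also remarks that the heterogeneity term could be either intrinsic or a product of the proof. Our results show that it is intrinsic for top-$k$ GS on nonconvex losses.

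There are two common ways to sparsify the downlink. The first returns rejected elements to the clients, as in FAB-top-$k$ and global top-$k$ GS [9]. The analysis of the latter [10] assumes that the selection approximates the aggregate well along the run. The second keeps them in a buffer at the server [5], [11], [12]. For general contractive compressors, the uplink and downlink compression ratios multiply in the bounds of [12], [13]. Zou et al. [14] avoid this loss for top-$k$ GS under an additional assumption on the iterates. We avoid it under assumptions on the losses and the noise alone.

Lower bounds for compressed optimization [15], [16] allow general algorithms but choose an unfavorable compressor. Their compression term has order $\epsilon^{-2}$. The tight analyses of error feedback in [17], [18] also treat general contractive compressors, on the uplink. We fix the compressor to be top-$k$ and obtain bounds of order $\epsilon^{-3}$. To our knowledge, no earlier lower bound captures the cost of fair selection. Methods that change what the clients send, such as EF21 [19], can avoid the $\epsilon^{-3}$ term and lie outside our model.

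We use three known ideas: the virtual iterate of [3], [7], cancellation between clients' large elements as illustrated in [6], and fitting a one-dimensional loss to the points that a deterministic method visits [20], [21].

**Roadmap:** Section III defines the methods and gives upper bounds. Section IV gives lower bounds, and Section V concludes. All proofs are in the appendix.

## III. Federated Learning with Top-$k$ Reports

### A. Preliminaries

Client $i\in\{1,\dots,N\}$ holds a share $p_i>0$ of the data, where $\sum_i p_i=1$, and has a differentiable loss $L_i:\mathbb R^D\to\mathbb R$. The global loss is $L:=\sum_i p_iL_i$. Training starts at $\mathbf w(0)=\mathbf 0$. We write $\|\cdot\|$ for the Euclidean norm and $\mathbf 1_{\mathcal B}$ for the indicator vector of a set $\mathcal B$. Elements are ranked by absolute value, with ties going to the smaller index.

**Assumption 1** (Smoothness)**.** $\nabla L$ is $\beta$-Lipschitz, and $L(\mathbf 0)-\inf L\le\Delta$.

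**Assumption 2** (Noise)**.** At $\mathbf w$, client $i$ computes $\nabla L_i(\mathbf w)+\boldsymbol\xi_i$. Given the past, the $\boldsymbol\xi_i$ are independent, have mean zero, and satisfy $\mathbb E\|\boldsymbol\xi_i\|^2\le\sigma^2$. Their distributions may depend on $i$ and $\mathbf w$.

**Assumption 3** (Heterogeneity)**.** For all $\mathbf w$,
$$\sum_i p_i\|\nabla L_i(\mathbf w)-\nabla L(\mathbf w)\|_1^2\le D\zeta^2 .$$

Assumption 3 is implied by the usual Euclidean condition
$$\sum_i p_i\|\nabla L_i(\mathbf w)-\nabla L(\mathbf w)\|^2\le\zeta^2\quad\text{for all }\mathbf w. \tag{1}$$

### B. Selection of Gradient Elements

Each client keeps an accumulated gradient, starting from $\mathbf a_i(0)=\mathbf 0$. Algorithm 1 describes one round.

---
**Algorithm 1:** Round $m$ of FL with top-$k$ reports

1. Client $i$ forms $\mathbf v_i(m):=\mathbf a_i(m-1)+\nabla L_i(\mathbf w(m-1))+\boldsymbol\xi_i(m)$.
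2. It reports the $k$ largest elements of $\mathbf v_i(m)$, with index set $\mathcal J_i$.
3. The server *accepts* a set $\mathcal J\subseteq\bigcup_i\mathcal J_i$.
4. Let $\mathbf c_i(m)$ equal $\mathbf v_i(m)$ on $\mathcal J\cap\mathcal J_i$ and zero elsewhere. Client $i$ *resets* these elements by setting $\mathbf a_i(m):=\mathbf v_i(m)-\mathbf c_i(m)$.
5. The server forms $\mathbf b(m):=\sum_i p_i\mathbf c_i(m)$, and the weights are updated.
---

The standard update, with step size $\eta>0$, is
$$\mathbf w(m)=\mathbf w(m-1)-\eta\,\mathbf b(m). \tag{2}$$

We consider four servers. The first three use (2), and all four broadcast at most $k$ elements per round.

*1) FAB-top-$k$ [4]:* Let $\mathcal J_i^\kappa$ index the $\kappa$ largest elements of $\mathbf v_i(m)$. The server finds the largest $\kappa\le k$ with $|\bigcup_i\mathcal J_i^\kappa|\le k$ and accepts this union. If necessary, it adds indices from $\bigcup_i\mathcal J_i^{\kappa+1}$ until $|\mathcal J|=k$. Our results hold for any deterministic choice of these additional indices.

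*2) Fairness-unaware selection:* This baseline from [4] accepts the $k$ indices with the largest aggregated magnitude $|\sum_{i:j\in\mathcal J_i}p_iv_{ij}(m)|$.

*3) Energy selection:* We propose accepting the $k$ reported indices with the largest energy $\sum_{i:j\in\mathcal J_i}p_iv_{ij}(m)^2$.

*4) Buffered server:* The server accepts all reports and adds $\mathbf b(m)$ to a buffer that is initially zero. It removes at most $k$ elements from the buffer, including the $\lceil k/2\rceil$ largest, and uses them in place of $\mathbf b(m)$ in (2). Removing the $k$ largest gives the method of [5] without quantization. Alternatively, the spare half can carry the indices of every client's $\lfloor k/(2N)\rfloor$ largest elements.

The following example supports the concern in [4] that fairness-unaware selection can ignore clients.

**Proposition 1** (Failure of fairness-unaware selection)**.** *For every $k$, there are three strongly convex quadratic losses on $\mathbb R^{2k}$ with the following property. With equal shares, exact gradients, and any $\eta\in(0,3)$, fairness-unaware selection converges to a point that does not minimize $L$.*

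### C. Convergence Analysis

**Theorem 1.** *Let Assumptions 1–3 hold. Set*

*a) $\tau:=D/\lfloor k/N\rfloor$ for FAB-top-$k$ with $k\ge N$;*

*b) $\tau:=(D/k)^2$ for energy selection, provided that (1) holds;*

*c) $\tau:=81D/k$ for the buffered server.*

*Let $\bar\sigma^2:=\sigma^2\sum_ip_i^2$ and*
$$\Lambda:=\frac{12\bar\sigma^2}{\epsilon^2}+\frac{5\sigma\sqrt\tau+10\zeta\tau}{\epsilon}+6\tau. \tag{3}$$
*If $\eta=1/(\beta\Lambda)$ and $M\ge24\beta\Delta\Lambda/\epsilon^2$, then*
$$\frac1M\sum_{m=0}^{M-1}\mathbb E\|\nabla L(\mathbf w(m))\|^2\le\epsilon^2 .$$

*Remark:* The compression ratios do not multiply in c) because top-$k$ accumulation is governed by the $\ell_1$ norm of its input. A client releases its gradients in bursts, which can have a much larger Euclidean norm than the gradients themselves. It cannot increase their total $\ell_1$ norm.

## IV. Lower Bounds on the Number of Rounds

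### A. Problem Formulation

We now allow the server much more freedom than in Section III.

**Definition 1** (Server)**.** A *server* is a deterministic procedure that uses the reports received so far to choose the accepted set and the new weights. It may give a weight $w_j$ any new value, provided that $j$ has been accepted since $w_j$ last changed, or since the start if it has never changed. It may also replace the report size $k$ in round $m$ by any $k_m\le k$ computed from earlier reports.

This includes the four servers above, unidirectional top-$k$ GS, and adaptive or coordinate-wise step sizes. The definition places no limit on the downlink.

**Definition 2** (Fair server)**.** A server is *fair* if, in every round $m$, it accepts at most $k_m$ indices, and these include at least $\lfloor k_m/N\rfloor$ of the nonzero elements reported by each client (all of them if there are fewer).

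FAB-top-$k$ is fair. We say that a server *uses FAB selection* if it chooses $\mathcal J$ as FAB-top-$k_m$ does, whatever its weight updates are.

**Definition 3** (Stalling)**.** A server *stalls for $M$ rounds* on an instance if $\|\nabla L(\mathbf w(m))\|=\epsilon$ for all integers $0\le m\le M$.

Throughout this section, we assume $\epsilon^2\le\beta\Delta/2$. Recall that $R=\zeta\beta\Delta/\epsilon^3$.

Our instances have two kinds of coordinates. *Signal* coordinates carry the global gradient. *Decoy* coordinates carry large local gradients that cancel across clients. The next result reduces stalling to counting acceptances in a run with constant gradients.

**Proposition 2** (Reduction to constant gradients)**.** *Let $\mathcal S$ be a nonempty index set and $g:=\epsilon/\sqrt{|\mathcal S|}$. Let the vectors $\mathbf z_i$ vanish on $\mathcal S$ and satisfy $\sum_ip_i\mathbf z_i=\mathbf 0$, and let the scalars $\lambda_i$ satisfy $\sum_ip_i\lambda_i=1$. Run a server for $M$ rounds with the constant client gradients $\mathbf z_i-\lambda_ig\mathbf 1_{\mathcal S}$.*

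*Suppose that, for some $P>0$, indices in $\mathcal S$ are accepted at most $|\mathcal S|M/P$ times in total and $M\le P\beta\Delta/(2\epsilon^2)$. Then there is a loss $L$ satisfying Assumption 1 such that the server stalls for $M$ rounds on*
$$L_i(\mathbf w):=\lambda_iL(\mathbf w)+\langle\mathbf z_i,\mathbf w\rangle .$$
*Moreover, $L$ depends only on the coordinates in $\mathcal S$, and $\|\nabla L\|\le\epsilon$ everywhere.*

### B. Arbitrary Fair Servers

**Theorem 2.** *Let $4\le N\le k\le D/8$, $p_1=p_2=p$, and $\epsilon\le\zeta\sqrt p$. For each server below, there is an instance with exact gradients, satisfying Assumption 1 and (1), on which it stalls for the stated number of rounds.*

*a) A server that uses FAB selection stalls for $\dfrac{\sqrt p}{30}\cdot\dfrac{ND}{k}R$ rounds.*

*b) The same holds for every fair server, provided that $N$ divides every $k_m$ or that $k\ge N^2$.*

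*c) Every server stalls for $\dfrac{\sqrt p}{10}\cdot\dfrac Dk R$ rounds.*

*For equal shares and even $N$, part c) holds with $\sqrt p$ replaced by $1$, both in the bound and in the condition on $\epsilon$.*

In the construction, two clients hold the signal. The other clients have tiny gradients on disjoint blocks, and fairness forces the server to spend almost all accepted indices on them. The decoys of the first two clients are therefore cleared slowly. They grow large and keep the signal out of the reports.

Taking $p=1/4$ and applying Theorem 1 with $\epsilon/2$ gives matching bounds.

**Corollary 1.** *Let $\sigma=0$, $4\le N\le k\le D/8$, and $\epsilon\le\zeta/2$. Count the rounds until the gradient norm first falls below $\epsilon$, in the worst case over shares and over losses satisfying Assumptions 1 and 3. With report size $k$, this number is as follows. The same holds with (1) in place of Assumption 3.*

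| Server | Rounds |
|---|---|
| FAB-top-$k$ with the best step size | $\Theta(NDR/k)$ |
| Best fair server, if $N$ divides $k$ or $k\ge N^2$ | $\Theta(NDR/k)$ |
| Buffered server with the best step size | $\Theta(DR/k)$ |
| Best server | $\Theta(DR/k)$ |

*Remark:* Fairness has a cost even among servers without a buffer. Under (1), energy selection needs $O((D/k)^2R)$ rounds for every $N$. The fair servers in Corollary 1 are slower in the worst case by a factor $\Omega(Nk/D)$, which is $\Omega(N)$ at any fixed compression ratio.

### C. Extension to Equal Data Sizes

For equal shares, Theorem 2b) gives $\Omega(\sqrt N\,DR/k)$. For FAB selection, a different construction recovers the full factor $N$.

**Theorem 3.** *Let $p_i=1/N$ and $N\ge4$. Let the report size be a fixed multiple $k\le D/2$ of $N$, and set $\tau:=ND/k$. For every server that uses FAB selection:*

*a) There is an instance satisfying Assumptions 1 and 3 on which it stalls for $\tau R/8$ rounds.*

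*b) If $Nk\le D/2$ and $\epsilon\le\zeta/2$, there is an instance satisfying Assumption 1 and (1) on which it stalls for $\tau R/20$ rounds.*

*In both instances, gradients are exact and every $L_i-L$ is linear.*

In b), each client spreads its decoys over $\Theta(D)$ coordinates, so the clients must share coordinates. Accepting one index could then reset many clients at once. We prevent this by making the clients cycle through the shared coordinates at different phases.

### D. Using Stochastic Gradients

Noise can play the role of the decoys, even without heterogeneity in the losses.

**Theorem 4.** *Let $p_i$, $N$, $k$, and $\tau$ be as in Theorem 3. Run FAB-top-$k$ with update (2) and any positive step sizes fixed in advance. There is an instance with $L_1=\dots=L_N$, satisfying Assumptions 1 and 2, on which it stalls with probability one for*
$$\frac{\sigma\sqrt\tau\,\beta\Delta}{16\,\epsilon^3}\quad\text{rounds.}$$

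*Remark:* Theorems 3 and 4 show that both $\zeta\tau/\epsilon$ and $\sigma\sqrt\tau/\epsilon$ are necessary in (3) for FAB-top-$k$. The term $6\tau$ is dominated when $\epsilon\le\zeta$. The remaining term is that of uncompressed stochastic gradient descent.

### E. Consequence for the Training Time

In the time model of [4], local computation takes one unit and exchanging a full gradient takes $c$ units. A sparse round takes at least $1+ck/D$ units. For every $k$ covered by Corollary 1, the worst-case training time of FAB-top-$k$ is therefore $\Omega(cNR)$.

Uncompressed gradient descent takes time $O((1+c)\beta\Delta/\epsilon^2)$. For $c\ge1$, FAB-top-$k$ can thus be $\Omega(N\zeta/\epsilon)$ times slower than sending everything. The hard instance depends on $k$, and this worst-case comparison does not conflict with the gains measured in [4].

## V. Conclusion

We have determined the worst-case number of rounds of FAB-top-$k$ on smooth nonconvex losses. Under the conditions of Corollary 1, it is optimal among fair servers. A change of server can improve it by a factor $\Theta(N)$ and no more, and a buffer achieves this improvement with the same message sizes.

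Three questions remain open. For equal data sizes, the factor lost by the best fair server is only located between $\sqrt N$ and $N$. We do not know the optimal rate for unfair servers that accept $k$ indices. Finally, our lower bounds do not cover randomized servers or servers that query loss values. The online procedure for tuning $k$ in [4] does both.

## Appendix

### A. Proof of Proposition 1

Write $\mathbf w=(\mathbf x,\mathbf y)$ with $\mathbf x,\mathbf y\in\mathbb R^k$. Let $L_i(\mathbf w):=\frac12\|\mathbf w-\mathbf o_i\|^2$, where
$$\mathbf o_1=(4\cdot\mathbf 1,\mathbf 1),\qquad\mathbf o_2=(-4\cdot\mathbf 1,\mathbf 1),\qquad\mathbf o_3=(\mathbf 0,-2\cdot\mathbf 1).$$
The minimizer of $L$ is $\mathbf 0$. We show by induction that only the $\mathbf y$-indices are accepted, that $\mathbf x(m)=\mathbf 0$, and that $y_j(m)=-2+2(1-\eta/3)^m$.

In round $m$, clients 1 and 2 have accumulated magnitude $4m$ on each $\mathbf x$-index and less than $3m$ on each $\mathbf y$-index. They report the $\mathbf x$-indices, and their values cancel. Client 3 reports the positive values $y_j(m-1)+2$. The server accepts these, which gives the claimed update. Hence $\mathbf w(m)\to\mathbf o_3\ne\mathbf 0$. ∎

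### B. Proof of Theorem 1

All second moments below are finite by induction, since Assumptions 1 and 3 make the gradients grow at most linearly.

**Lemma 1.** *Let $\mathbf a(0)=\mathbf 0$ and $\mathbf v(m)=\mathbf a(m-1)+\mathbf h(m)+\boldsymbol\xi(m)$. Obtain $\mathbf a(m)$ from $\mathbf v(m)$ by resetting a set that includes its $r$ largest elements. If $\mathbb E[\boldsymbol\xi(m)\mid\mathbf a(m-1)]=\mathbf 0$ and $\mathbb E\|\boldsymbol\xi(m)\|^2\le\sigma^2$, then*
$$\sum_{m=1}^M\mathbb E\|\mathbf a(m)\|_\infty^2\le\frac{2M\sigma^2}{r}+\frac4{r^2}\sum_{m=1}^M\mathbb E\|\mathbf h(m)\|_1^2 .$$

*Proof.* Fix $m$. Let $\theta:=\|\mathbf a(m)\|_\infty$ and $f(x):=\min\{x^2,\theta^2\}$. The elements that are not reset have magnitude at most $\theta$, and the $r$ largest have magnitude at least $\theta$. Since $f$ is $2\theta$-Lipschitz,
$$\|\mathbf a(m)\|^2+r\theta^2\le\sum_jf(v_j(m))\le\|\mathbf a(m-1)+\boldsymbol\xi(m)\|^2+2\theta\|\mathbf h(m)\|_1 .$$
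The last term is at most $\frac r2\theta^2+\frac2r\|\mathbf h(m)\|_1^2$. Taking expectations gives
$$\mathbb E\|\mathbf a(m)\|^2+\frac r2\mathbb E\|\mathbf a(m)\|_\infty^2\le\mathbb E\|\mathbf a(m-1)\|^2+\sigma^2+\frac2r\mathbb E\|\mathbf h(m)\|_1^2 .$$
Summing over $m$ proves the claim. ∎

Let $\mathbf u(m)$ be the buffer at the end of round $m$, with $\mathbf u(m)=\mathbf 0$ in cases a) and b). Define
$$\mathbf e(m):=\mathbf u(m)+\sum_ip_i\mathbf a_i(m),\qquad G:=\sum_{m=0}^{M-1}\mathbb E\|\nabla L(\mathbf w(m))\|^2 .$$

**Lemma 2.** *In each case of Theorem 1,*
$$\sum_{m=1}^M\mathbb E\|\mathbf e(m)\|^2\le2\tau M\sigma^2+8\tau^2(M\zeta^2+G). \tag{4}$$

*Proof.* Write $\mathbf h_i(m):=\nabla L_i(\mathbf w(m-1))$. Assumption 3 and $\|\nabla L\|_1^2\le D\|\nabla L\|^2$ give
$$Q:=\sum_{m=1}^M\sum_ip_i\mathbb E\|\mathbf h_i(m)\|_1^2\le2D(M\zeta^2+G). \tag{5}$$

*Case a).* Let $r:=\lfloor k/N\rfloor$. Since $|\bigcup_i\mathcal J_i^r|\le k$, every client resets its $r$ largest elements. By convexity, $\|\mathbf e(m)\|^2\le D\sum_ip_i\|\mathbf a_i(m)\|_\infty^2$. Lemma 1 and (5) give (4).

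*Case b).* Each report contains at least a $k/D$ fraction of $\|\mathbf v_i(m)\|^2$. The accepted indices contain at least a $k/D$ fraction of the reported energy. Hence
$$\sum_ip_i\|\mathbf a_i(m)\|^2\le\Big(1-\frac1\tau\Big)\sum_ip_i\|\mathbf v_i(m)\|^2 .$$
Let $V_m:=\sum_ip_i\mathbb E\|\mathbf a_i(m)\|^2$. We use Assumption 2, condition (1), and
$$\|\mathbf a+\mathbf h\|^2\le\Big(1+\frac1{2\tau}\Big)\|\mathbf a\|^2+(1+2\tau)\|\mathbf h\|^2$$
to obtain
$$V_m\le\Big(1-\frac1{2\tau}\Big)V_{m-1}+2\tau\big(\zeta^2+\mathbb E\|\nabla L(\mathbf w(m-1))\|^2\big)+\sigma^2 .$$
Summing gives $\sum_mV_m\le2\tau M\sigma^2+4\tau^2(M\zeta^2+G)$. Finally, $\mathbb E\|\mathbf e(m)\|^2\le V_m$.

*Case c).* Let $X:=2M\sigma^2/k+4Q/k^2$. Lemma 1 with $r=k$ gives $\sum_{m,i}p_i\mathbb E\|\mathbf a_i(m)\|_\infty^2\le X$. Since $\mathbf c_i(m)$ consists of $k$ elements of $\mathbf v_i(m)$,
$$\|\mathbf c_i(m)\|_1\le k\|\mathbf a_i(m-1)\|_\infty+\|\mathbf h_i(m)\|_1+\sqrt k\,\|\boldsymbol\xi_i(m)\| .$$
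By convexity and Minkowski's inequality,
$$\Big(\sum_m\mathbb E\|\mathbf b(m)\|_1^2\Big)^{1/2}\le k\sqrt X+\sqrt Q+\sqrt{kM\sigma^2}\le2k\sqrt X .$$
The last step uses $(\sqrt Q+\sqrt{kM\sigma^2})^2\le2Q+2kM\sigma^2\le k^2X$.

Now apply Lemma 1 to the buffer, with input $\mathbf h=\mathbf b$, no noise term, and $r=\lceil k/2\rceil$. This gives $\sum_m\mathbb E\|\mathbf u(m)\|_\infty^2\le64X$. By Minkowski's inequality again,
$$\sum_m\mathbb E\|\mathbf e(m)\|^2\le D\big(\sqrt X+8\sqrt X\big)^2=81DX .$$
Together with (5), this implies (4). ∎

*Proof of Theorem 1.* The virtual iterate $\tilde{\mathbf w}(m):=\mathbf w(m)-\eta\,\mathbf e(m)$ satisfies
$$\tilde{\mathbf w}(m+1)=\tilde{\mathbf w}(m)-\eta\Big(\nabla L(\mathbf w(m))+\sum_ip_i\boldsymbol\xi_i(m+1)\Big).$$
We use smoothness, the inequality $\langle\mathbf x,\mathbf y\rangle\ge\frac12\|\mathbf y\|^2-\frac12\|\mathbf x-\mathbf y\|^2$, and $\eta\beta\le1/2$. They give
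$$\mathbb EL(\tilde{\mathbf w}(m+1))\le\mathbb EL(\tilde{\mathbf w}(m))-\frac\eta4\mathbb E\|\nabla L(\mathbf w(m))\|^2+\frac{\beta\eta^2\bar\sigma^2}2+\frac{\beta^2\eta^3}2\mathbb E\|\mathbf e(m)\|^2 .$$
Sum over $m=0,\dots,M-1$ and insert (4). Since $\eta\le1/(6\beta\tau)$, we have $4\beta^2\eta^3\tau^2\le\eta/8$, and so
$$\frac GM\le\frac{8\Delta}{\eta M}+4\beta\eta\bar\sigma^2+8\beta^2\eta^2(\tau\sigma^2+4\tau^2\zeta^2).$$
With the stated $\eta$ and $M$, each of the three terms is at most $\epsilon^2/3$. ∎

### C. Proof of Proposition 2

For $j\in\mathcal S$, let $\mathcal X_j:=\{w_j(0),\dots,w_j(M)\}$ be the set of values visited in the run with constant gradients. Definition 1 gives $\sum_{j\in\mathcal S}|\mathcal X_j|\le|\mathcal S|(1+M/P)$. Define
$$L(\mathbf w):=\sum_{j\in\mathcal S}\varphi_j(w_j),\qquad\varphi_j(x):=-\int_0^x\max\{0,\;g-\beta\operatorname{dist}(y,\mathcal X_j)\}\,dy. \tag{6}$$
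Each $\varphi_j'$ is $\beta$-Lipschitz, takes values in $[-g,0]$, and equals $-g$ on $\mathcal X_j$. The integrand is at most a sum of $|\mathcal X_j|$ triangular functions, each of area $g^2/\beta$. Therefore
$$L(\mathbf 0)-\inf L\le\frac{g^2}\beta\sum_{j\in\mathcal S}|\mathcal X_j|\le\frac{\epsilon^2}\beta\Big(1+\frac MP\Big)\le\Delta .$$
The losses $L_i$ have weighted average $L$. At every visited point, their gradients are the prescribed constants. The server is deterministic, so by induction its run on these losses is the same run. At each of its points, $\nabla L=-g\mathbf 1_{\mathcal S}$, which has norm $\epsilon$. ∎

### D. Proof of Theorem 2

In the remaining proofs, $M$ is the integer part of the claimed number of rounds. The *age* of an element of $\mathbf v_i(m)$ is the number of gradients added to it since its last reset. It lies between $1$ and $m$, and equals $m$ if there has been no reset. If every acceptance of an index resets a fixed client's element of age at least $P$, then that index is accepted at most $M/P$ times in $M$ rounds.

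**Lemma 3.** *Consider a client whose gradient is constant, with magnitude $\gamma$ on the first $n>k$ indices (the decoys) and magnitude $g'\le\gamma$ on a disjoint set $\mathcal S$. Suppose that in each round it reports at most $k$ elements and resets at most $r$ decoys. Then every element of $\mathcal S$ that it reports has age at least $(n-k)\gamma/(rg')$.*

*Proof.* Let $t:=\lfloor(n-k)/r\rfloor$. At most $n-k$ decoys were reset in the $t$ rounds before round $m$. Hence at least $k$ decoys have age at least $\min\{m,t+1\}$.

Decoys win ties, so a reported signal element of age $A$ satisfies $g'A>\gamma\min\{m,t+1\}$. Since $g'A\le\gamma m$, the minimum is $t+1$, which exceeds $(n-k)/r$. ∎

*Proof of Theorem 2.* Let $n:=\lfloor(D-2k)/2\rfloor$ and $\nu:=\lfloor k/(N-2)\rfloor+1$. Since $D\ge8k\ge32$,
$$n-k\ge\frac D4-\frac12\ge\frac D5,\qquad k<(N-2)\nu\le2k,\qquad\frac kN\le\nu\le\frac{3k}N .$$
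Let $\mathcal D$ consist of the first $n$ indices and $\mathcal S$ of the next $n$. Among the remaining indices, choose disjoint blocks $\mathcal B_3,\dots,\mathcal B_N$ of size $\nu$.

Set $\gamma:=\zeta/(2\sqrt{pn})$. For a small $\delta>0$, define
$$\lambda_i:=\frac1{2p},\qquad\mathbf z_i:=(-1)^i\gamma\mathbf 1_{\mathcal D}-\frac\delta{2p}\sum_{l\ge3}p_l\mathbf 1_{\mathcal B_l}\qquad(i=1,2),$$
$$\lambda_i:=0,\qquad\mathbf z_i:=\delta\mathbf 1_{\mathcal B_i}\qquad(i\ge3).$$
Then $\sum_ip_i\mathbf z_i=\mathbf 0$ and $\sum_ip_i\lambda_i=1$.

For the losses of Proposition 2, $\nabla L_i-\nabla L=\mathbf z_i+(\lambda_i-1)\nabla L$, and the two terms have disjoint supports. The left side of (1) is thus at most
$$\frac{\zeta^2}2+\Big(\frac1{2p}-1\Big)\epsilon^2+O(\delta^2)\le\zeta^2-\epsilon^2+O(\delta^2).$$
So (1) holds for small $\delta$.

Consider the run with constant gradients. Clients 1 and 2 have equal magnitudes in every coordinate, so they always report and reset the same indices. A client $i\ge3$ is nonzero exactly on $\mathcal B_i$, and any zeros it reports lie in $\mathcal D$ by the tie rule. Every accepted signal index is therefore reported and reset by client 1.

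We next bound the number $r$ of decoys that client 1 resets per round.

- *Part a).* FAB selection has $\kappa<\nu$, because otherwise its union would contain all $(N-2)\nu>k$ block indices. Hence $\mathcal J_i^{\kappa+1}\subseteq\mathcal B_i$ for $i\ge3$, and at most $\kappa+1\le\nu$ decoys are accepted. We can take $r=3k/N$.
- *Part b).* A fair server accepts at least $\lfloor k_m/N\rfloor$ indices from each of the $N-2$ blocks. This leaves at most $2\lfloor k_m/N\rfloor+(k_m\bmod N)$ other indices. Under either hypothesis, we can take $r=3k/N$.
- *Part c).* Only reported elements are reset, so we can take $r=k$.

The signal gradient of client 1 has magnitude $g'=\epsilon/(2p\sqrt n)$, so $\gamma/g'=\zeta\sqrt p/\epsilon\ge1$. By Lemma 3, Proposition 2 applies with
$$P=\frac{D}{5r}\cdot\frac{\zeta\sqrt p}\epsilon .$$
This proves a)–c).

For equal shares and even $N$, take $\lambda_i=1$ and $\mathbf z_i=(-1)^i(\zeta/\sqrt n)\mathbf 1_{\mathcal D}$ for all $i$. Then (1) holds and all clients report the same indices. For $\epsilon\le\zeta$, Lemma 3 with $r=k$ gives $P=D\zeta/(5k\epsilon)$. ∎

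### E. Proof of Theorem 3

Let $\rho:=k/N$ and $s:=\lfloor D/(2k)\rfloor$, so that $\tau=D/\rho$. Let $\mathcal S$ consist of the first $sk$ indices, divided into $s$ consecutive *signal blocks* of size $k$. Since $sk\ge D/4$, we have $g\le2\epsilon/\sqrt D$. At least $D/2$ indices remain for decoys. Set $\lambda_i=1$ for all $i$.

We use the following property of FAB selection. If $|\bigcup_i\mathcal J_i^\kappa|=k$ for some $\kappa\le k$, then the accepted set is exactly this union.

In both constructions, we show by induction that every round has one of two types.

- In a *signal round*, the oldest signal block has magnitude at least that of every decoy. Among equally old blocks we take the first. All clients report exactly this block, and it is accepted.
- In a *decoy round*, only decoys are accepted.

As long as this holds, the age of a signal element depends only on its block and is the same for all clients.

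*Part a).* Choose disjoint decoy blocks $\mathcal B_i$, $i\in\mathbb Z_N$, of size $\rho$, and set
$$\mathbf z_i:=\gamma(\mathbf 1_{\mathcal B_i}-\mathbf 1_{\mathcal B_{i+1}}),\qquad\gamma:=\frac{\zeta\sqrt D}{2\rho}.$$
These vectors sum to zero, and $\|\mathbf z_i\|_1=\zeta\sqrt D$ gives Assumption 3.

Suppose that all nonzero decoy elements have the same age, as they do initially. If the round is not a signal round, then $\mathcal J_i^{2\rho}=\mathcal B_i\cup\mathcal B_{i+1}$ for every $i$. The union of these sets has size $k$, so this is a decoy round and all decoys are reset. Both types of round preserve the common age.

Nonzero decoys have magnitude at least $\gamma$. An accepted signal block therefore has age at least $\gamma/g\ge\tau\zeta/(4\epsilon)$. Proposition 2 proves a).

*Part b).* Here $s\ge N\ge4$. Let $N':=4\lfloor N/4\rfloor$ and $n:=N's$. Then
$$n\ge\frac{4N}7\cdot\frac45\cdot\frac D{2k}\ge\frac\tau5 .$$
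Choose disjoint decoy blocks $\mathcal B(x,y)$ of size $\rho$, for $x\in\mathbb Z_N$ and $0\le y<s$. They occupy $sk\le D/2$ indices. For $t=ls+y$ with $0\le l<N'$ and $0\le y<s$, define the $t$-th block of client $i$ as
$$\mathcal B_i(t):=\mathcal B(i+l,\,y).$$

Let $(\chi_l)_{l\ge0}$ repeat the pattern $(1,-1,-1,1)$. Set $\gamma:=\zeta/\sqrt{sk}$ and $\delta:=1/(2n(M+1))$. Let $\mathbf z_i$ equal $\chi_l\gamma(1-\delta t)$ on $\mathcal B_i(t)$ for $0\le t<n$, and zero elsewhere. Then $\|\mathbf z_i\|\le\zeta$, which gives (1).

Each block $\mathcal B(x,y)$ is used by exactly one client for each $l$. Since $\sum_{l<N'}\chi_l=\sum_{l<N'}l\chi_l=0$, we have $\sum_i\mathbf z_i=\mathbf 0$.

For ages $A\le M$, we have $A-\frac12<A(1-\delta t)\le A$. A client therefore ranks its own blocks by decreasing age, and equally old blocks by increasing $t$.

We claim that successive decoy rounds reset exactly the blocks $\mathcal B_i(0),\mathcal B_i(1),\dots$ of each client $i$, one per round and cyclically modulo $n$. Suppose that this has held so far, and let $t_0$ be next in the cycle. By the ranking rule, client $i$ orders its blocks as $t_0,t_0+1,\dots$ modulo $n$. Their magnitudes do not depend on $i$.

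If the round is not a signal round, then $\mathcal J_i^\rho=\mathcal B_i(t_0)$ for every $i$. These $N$ blocks are distinct, so the accepted set is
$$\mathcal J=\bigcup_{x\in\mathbb Z_N}\mathcal B(x,\;t_0\bmod s).$$
Thus $\mathcal B_i(t)$ meets $\mathcal J$ only if $t\equiv t_0\pmod s$. The report of client $i$ has $N\rho$ elements, so among its own blocks it can meet only those numbered $t_0,\dots,t_0+N-1$ modulo $n$. Since $s\ge N$ and $s$ divides $n$, only $t_0$ satisfies both conditions. This proves the claim.

In round $m$, the leading decoy block has either never been reset or has waited through $n-1$ other decoy rounds. Its age is at least $\min\{m,n\}$. An accepted signal block of age $A$ must therefore satisfy
$$gA>\frac\gamma2\min\{m,n\}.$$
Since $\gamma/g=\zeta/\epsilon\ge2$ and $A\le m$, the minimum is $n$. Hence $A>n\zeta/(2\epsilon)\ge\tau\zeta/(10\epsilon)$. Proposition 2 proves b). ∎

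### F. Proof of Theorem 4

Use $\mathcal S$, $s$, $\rho$, and $g$ from Appendix E, with $\lambda_i=1$ and $\mathbf z_i=\mathbf 0$. Let $P:=\lfloor\sigma/(2g\sqrt\rho)\rfloor$. Then
$$\max\{P,s\}\ge\frac{\sigma}{4g\sqrt\rho}\ge\frac{\sigma\sqrt\tau}{8\epsilon}. \tag{7}$$
If $P\le s$, use no noise. At most $kM=|\mathcal S|M/s$ indices are accepted in total, so Proposition 2 and (7) give the result.

Now let $P>s$. Set $P_f:=P$ for odd $f$ and $P_f:=2P$ for even $f$. Let $T_0:=0$ and $T_f:=P_1+\dots+P_f$. We first keep the signal gradient equal to $-g$ and construct noise that forces the following schedule:

> Signal block $b\in\{0,\dots,s-1\}$ is accepted exactly in rounds $T_f+b$, for $f\ge1$.

This schedule and the step sizes determine all signal weights. Let $W_d$ be their sum after $d$ signal rounds. The sequence $W_d$ is strictly increasing. Define
$$\alpha(\mathbf w):=\begin{cases}P_fg&\text{if }\sum_{j\in\mathcal S}w_j=W_{(f-1)s}\text{ for some }f\ge1,\\0&\text{otherwise.}\end{cases}$$
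Choose disjoint decoy blocks $\mathcal B_i$ of size $\rho$. The noise of client $i$ is $\pm\alpha(\mathbf w)\mathbf 1_{\mathcal B_i}$, with a fresh independent fair sign. Assumption 2 holds because $\rho(2Pg)^2\le\sigma^2$.

Whenever each client's decoys strictly exceed its signal elements, we have $\mathcal J_i^\rho=\mathcal B_i$. The round is then a decoy round and resets all decoys. We verify the schedule by induction on $f$.

1. For $f\ge2$, consider round $T_{f-1}+s$, which precedes $T_f$. Each client's decoys have magnitude $|P_{f-1}\pm P_f|g\ge Pg$. The signal ages are at most $s<P$, so this is a decoy round.
2. In each later round up to $T_f$, or in each of the rounds $1,\dots,T_1$ when $f=1$, the decoys start from zero and receive magnitude $P_fg$. The oldest signal element in round $m$ has age $m-T_{f-1}$. Hence the rounds with $m<T_f$ are decoy rounds.
3. In round $T_f+b$ with $0\le b<s$, the decoys have magnitude $P_fg$, since the noise is zero for $b\ge1$. Block $b$ has age at least $P_f$. Earlier blocks have age less than $s$, and later blocks are no older than block $b$. Signal indices win ties, so block $b$ is accepted.

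The schedule thus holds for every realization of the signs. In particular, the signal weights are deterministic, and each changes at most $M/P$ times in $M$ rounds.

Define $L$ from these weights by (6), and let $L_i=L$. By (7), $M\le P\beta\Delta/(2\epsilon^2)$, so Assumption 1 holds as in Appendix C. The loss does not depend on the decoy weights. It therefore reproduces the same run, with gradient norm $\epsilon$ throughout. ∎
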